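\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,times}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Regret}}

\title{Composite Exp-Concave Learning with Bounded Gradients\\ under Arbitrary Delays and Varying Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the logarithmic regret bound for regularized exp-concave losses to rounds with different gradient bounds $G_t$, exp-concavity parameters $\alpha_t$, convex regularizers and feedback delays. The parameters and the regularizer are announced before each round, and $\alpha_tG_tD\le1$, where $D$ is the diameter of the domain. The delays and the horizon are unknown. We give a deterministic algorithm whose regret is bounded by an explicit function of the realized parameters and delays. On a Euclidean ball without a regularizer, we prove that this function is the minimax regret up to a universal constant, for every such sequence of parameters and delays.
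\end{abstract}

\section{Introduction}

In online portfolio selection \citep{cover}, an investor redistributes wealth every day and is compared with the best fixed allocation. To discourage expensive trades, \citet{uziel} add a convex penalty to the logarithmic loss and run a proximal Newton method, CAPE, over a set of base algorithms. Their main theorem applies well beyond portfolios. For $\alpha$-exp-concave losses with gradients bounded by $G$, on a $d$-dimensional set of diameter $D$, it bounds the composite regret by $O(\log T)$. With the parameters restored, the bound is $O(d(1/\alpha+GD)\log T)$.

This guarantee treats all rounds alike. The worst round determines $G$ and $\alpha$ for the whole game, and each loss must be seen before the next decision. Both conditions are restrictive. Volatility changes, funds report their returns late, and an investor who saves commissions by trading only on selected dates faces periods of unequal length.

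What is the best possible composite regret when the rounds differ? Suppose that round $t$ has parameters $G_t,\alpha_t$ with $\alpha_tG_tD\le1$, and that its feedback arrives at the end of round $e_t\ge t$. We show that the answer is
\begin{equation}\label{eq:V}
V=\max_{\mu}\ \sum_{t=1}^T\min\left\{G_tD\sqrt{\mu([t,e_t])},\ \ \frac d{\alpha_t}\cdot\frac{\mu([t,e_t])}{\mu([t,T])}\right\},
\end{equation}
where $\mu$ ranges over the probability measures on $\{1,\dots,T\}$.

Theorem~\ref{thm:upper} gives regret $O(V)$ on every compact convex set, with arbitrary convex regularizers. The algorithm is told $G_t$, $\alpha_t$ and the regularizer at the start of round $t$, and it has no advance knowledge of the delays. Theorem~\ref{thm:lower} shows that on a ball, with no regularizer, every algorithm has regret $\Omega(V)$, even if it knows all the parameters and delays from the outset. Both constants are universal.

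Identical undelayed rounds give back the theorem of Uziel and El-Yaniv. On other sequences the new bound can be smaller by an unbounded factor. Section~\ref{sec:examples} exhibits a trading calendar on which it is $O(\log T)$, while their theorem and the delay bounds recalled in Section~\ref{sec:related} give $O(\log^2T)$.

\section{Online Composite Optimization}\label{sec:setting}

Let $K\subset\mathbb R^d$ be compact and convex, with Euclidean diameter at most $D$. In round $t$ the player picks $w_t\in K$ and pays $f_t(w_t)+r_t(w_t)$. The loss $f_t$ is convex and is unknown when $w_t$ is chosen. The regularizer $r_t:K\to\mathbb R$ is convex, continuous and announced beforehand. We study
\[
\Reg=\sup_{u\in K}\sum_{t=1}^T\big(f_t(w_t)+r_t(w_t)-f_t(u)-r_t(u)\big).
\]

In the CAPE ensemble, $K$ is the simplex of weights on $d$ base algorithms and one additional expert, which keeps the current holdings $\hat b_{t-1}$. If the columns of $P_t^+$ are these $d+1$ portfolios and $X_t$ is the vector of price relatives, then
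\begin{equation}\label{eq:cape}
f_t(w)=-\log\ip{X_t}{P_t^+w}.
\end{equation}
The regularizer is $\lambda R(w)$, where $R(w)$ is the total weight of the base algorithms.

\subsection{Introducing Delays and Varying Curvature}

At the start of round $t$ the player also receives $G_t>0$ and $\alpha_t\ge0$. The function $e^{-\alpha_tf_t}$ is promised to be concave; when $\alpha_t=0$, only convexity of $f_t$ is promised. At the end of round $e_t$ the player receives the index $t$ and a subgradient $g_t$ of $f_t$ at $w_t$, with $\|g_t\|\le G_t$. Feedback still missing when the game ends is assigned $e_t=T$. We call $(G_t,\alpha_t,e_t)_{t\le T}$ the \emph{profile} of the game.

Throughout we assume
\begin{equation}\label{eq:norm}
\alpha_tG_tD\le1 .
\end{equation}
For the upper bound this can always be arranged by lowering $\alpha_t$, as is done in the analysis of CAPE. For the lower bound it is a restriction.

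Round $t$ is \emph{open} during $I_t=[t,e_t]$, and $O_\tau=\{t:\tau\in I_t\}$ is the set of rounds open at time $\tau$. The player knows $O_\tau$ at that time. Write $c_t=G_tD$ and $b_t=d/\alpha_t\in(0,\infty]$, so that $c_t\le b_t$. The $t$th summand of \eqref{eq:V} is
\[
h_t(\mu)=\min\Big\{c_t\sqrt{\mu(I_t)},\ b_t\,\mu(I_t)/\mu([t,T])\Big\},
\]
understood as $0$ when $\mu(I_t)=0$. Point masses show that $V\ge\max_tc_t$.

\section{Related Work and Contributions}\label{sec:related}

\citet{hazan} proved logarithmic regret for exp-concave losses, both for the online Newton step and for exponential weights. The latter needs no gradient bound and can be better when \eqref{eq:norm} fails. Composite mirror descent is due to \citet{duchi}. Proximal Newton versions appear in \citet{uziel} and \citet{yang}, and \citet{joulani17} treat time-varying regularizers that are known before play.

For rounds with different parameters, \citet{abernethy} found the minimax regret in the convex and strongly convex cases; see also \citet{bartlett}. The closest exp-concave result we know is that of \citet{kamijima}. They allow $k$ merely convex rounds and obtain the tight rate $\log T+\sqrt k$ when the player is told which rounds these are.

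The study of delays goes back at least to \citet{weinberger}, who treated constant delay. Let $\ell_{\max}$ and $\ell_{\rm tot}$ be the maximum and the sum of the delays $e_t-t$, let $\omega=\max_\tau|O_\tau|$, and regard $\alpha,G,D$ as constants. Running parallel copies of a learner \citep{joulani13} gives regret $O(\omega d\log T)$. Delayed gradient descent gives $O(\sqrt{T+\ell_{\rm tot}})$ \citep{quanrud}. The closest work to ours is \citet{qiu}, whose delayed Newton method achieves
\begin{equation}\label{eq:qiu}
O\big(d\log T+\min\{\ell_{\max}d\log T,\ \sqrt{\ell_{\rm tot}}\}\big).
\end{equation}
Bounds of this type can be refined by skipping rounds with long delays, a device used for bandits by \citet{thune}.

These results summarize the profile by a few statistics. To our knowledge, \eqref{eq:V} is the first characterization that is tight for each individual profile. By Theorem~\ref{thm:lower}, under \eqref{eq:norm} any guarantee that is valid on the ball and depends only on $d$, $D$ and the profile is $\Omega(V)$. Our algorithm therefore matches all such guarantees at once, up to a constant.

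Several of our tools are borrowed. Viewing a Newton step as the update of a mean and a covariance follows \citet{hoeven}. Including the current regularizer in a leader objective is standard \citep{joulani17}. Our rule for setting coefficients is in the style of online primal-dual algorithms \citep{buchbinder} and resembles patience sorting \citep{aldous}. Lower bounds from a random comparator are classical in online regression \citep{vovk}.

The new elements are the treatment of missing feedback and the sharing of regularization among scales. Optimistic methods replace a missing gradient by a guess \citep{flaspohler}. We replace the missing regret term by a convex upper bound, which pushes the player away from its own unresolved decisions.

\section{Repulsion from Open Rounds}

By translating and rescaling, assume $0\in K$ and $D=1$. Then $\|g_t\|\le c_t$. Our algorithm, REPEL, works on the compact convex set
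\[
\mathcal P=\{p=(m,S):\ m\in K,\ S\succeq mm^\top,\ \tr S\le1\},
\]
where $S$ is a symmetric matrix. One may think of $m$ as a mean and of $\Sigma(p)=S-mm^\top$ as a covariance. A comparator $u$ corresponds to $(u,uu^\top)$. In round $t$ the algorithm selects $p_t=(w_t,S_t)\in\mathcal P$ and plays $w_t$.

\paragraph{Closed rounds.} Define
\[
M_t(p)=\Sigma(p)+(m-w_t)(m-w_t)^\top,\qquad
\rho_t(p)=\ip{g_t}{w_t-m}-\frac{\alpha_t}4\,g_t^\top M_t(p)g_t .
\]
Both are affine in $p$. The function $\rho_t$ represents the regret of round $t$ once its feedback has arrived.

\paragraph{Levels.} For $j\ge1$ put $\sigma_j=4^{1-j}/d$. For $X\succeq0$ let
\[
F_0(X)=\tr X,\qquad F_j(X)=\tr X+\frac1d\tr\big(X(X+\sigma_jI)^{-1}\big),
\]
and set $Y_j(p)=F_j(\Sigma(p))$. Each $F_j$ is smooth, concave and increasing in the semidefinite order, and $\Sigma$ is matrix concave. Hence each $Y_j$ is smooth and concave. On $\mathcal P$ we also have
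\begin{equation}\label{eq:order}
0\le Y_0\le Y_1\le\cdots\le2 .
\end{equation}

\paragraph{Open rounds.} While round $t$ is open, it is represented by the Bregman divergences
\[
B_{t,j}(p)=F_j(\Sigma_t)+\ip{\nabla F_j(\Sigma_t)}{M_t(p)-\Sigma_t}-Y_j(p),\qquad \Sigma_t=\Sigma(p_t).
\]
This is the tangent of $Y_j$ at $p_t$ minus $Y_j$. It is nonnegative and vanishes to second order at $p_t$.

In round $\tau$, REPEL maximizes
\begin{equation}\label{eq:H}
H_\tau(p)=\sum_{t:\,e_t<\tau}\rho_t(p)
+32\sum_{j\ge0}\Big(a_jY_j(p)+\sum_{t\in O_\tau\setminus\{\tau\}}\kappa_{t,j}B_{t,j}(p)\Big)
-\sum_{t\le\tau}r_t(m).
\end{equation}
We call $a_j$ the \emph{capacity} of level $j$. Each open round uses an amount $\kappa_{t,j}$ of it, and the objective is concave as long as no capacity is exceeded.

\paragraph{Coefficients.} Let $J_t=\lceil2\log_2(t+1)\rceil$. For $0\le j\le J_t$ define
\[
\phi_{t,j}(y)=\left(\frac{2^{j/2}}{c_t\sqrt y}+\frac1{b_ty}\right)^{-1},\qquad\phi_{t,j}(0)=0,
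\]
and let $\phi_{t,j}\equiv0$ for $j>J_t$. The map $(x,x')\mapsto(1/x+1/x')^{-1}$ is concave and increasing, so $\phi_{t,j}$ is concave and nondecreasing. Its derivative is continuous on $(0,\infty)$ and tends to $0$ at infinity. At $0$ we use the right derivative, which may be infinite. For $j\le J_t$,
\begin{equation}\label{eq:phi}
\tfrac12\min\{2^{-j/2}c_t\sqrt y,\ b_ty\}\le\phi_{t,j}(y)\le\min\{2^{-j/2}c_t\sqrt y,\ b_ty\}.
\end{equation}

The algorithm stores numbers $0=W_{-1}\le W_0\le W_1\le\cdots$, and $a_j$ always denotes $W_j-W_{j-1}$. Each level also has a clock. When a level is overloaded, its clock advances, which lowers the demands $\kappa_{t,j}$ and raises $W_j$. The added capacity comes from the nearest deeper levels whenever they have some.

\begin{algorithm}[ht]
\caption{REPEL}\label{alg}
\begin{algorithmic}
\State {\bf Initialize:} $W_j=0$ for all $j$.
\For{$\tau=1,2,\dots$}
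\State {\bf Receive} $r_\tau,G_\tau,\alpha_\tau$, and set $y_{\tau,j}=0$ for all $j$.
\For{$j=0,1,\dots,J_\tau$}
\State Let $\Gamma(y)=\sum_{t\in O_\tau}\big(\phi_{t,j}(y_{t,j}+y)-\phi_{t,j}(y_{t,j})\big)$.
\State Find the least $y^*\ge0$ with $\Gamma'(y^*)\le a_j+\Gamma(y^*)$.
\State $W_j\gets W_j+\Gamma(y^*)$, and then $W_i\gets\max\{W_i,W_j\}$ for $i>j$.
\State $y_{t,j}\gets y_{t,j}+y^*$ for $t\in O_\tau$.
\EndFor
\State Set $\kappa_{t,j}=\phi_{t,j}'(y_{t,j})$ for $t\in O_\tau$ and all $j$.
\State {\bf Play} $w_\tau$, where $p_\tau=(w_\tau,S_\tau)$ maximizes \eqref{eq:H} over $\mathcal P$.
\State {\bf Receive} $g_t$ for every $t$ with $e_t=\tau$.
\EndFor
\end{algorithmic}
\end{algorithm}

The value $y^*$ exists because $\Gamma'$ decreases continuously to $0$, while $\Gamma$ is increasing and positive on $(0,\infty)$. Processing level $j$ does not affect earlier levels. So when the inner loop ends,
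\begin{equation}\label{eq:capacity}
\sum_{t\in O_\tau}\kappa_{t,j}\le a_j\qquad\text{for all }j.
\end{equation}
Both sides vanish for $j>J_\tau$. Thus a round consists of $O(\log(\tau+1))$ one-dimensional searches and one convex program in $O(d^2)$ variables. We assume that these are solved exactly.

\subsection{Regret Analysis}

We begin with a standard consequence of exp-concavity.

\begin{lemma}[cf.\ \citealp{hazan}]\label{lem:exp}
For all $u\in K$, $f_t(w_t)-f_t(u)\le\rho_t(u,uu^\top)$.
\end{lemma}
\begin{proof}
Let $z=\ip{g_t}{w_t-u}$. The right side equals $z-\alpha_tz^2/4$, so the case $\alpha_t=0$ is convexity. Otherwise, concavity of $e^{-\alpha_tf_t}$ along the segment from $w_t$ to $u$ gives $e^{-\alpha_tf_t(u)}\le e^{-\alpha_tf_t(w_t)}(1+\alpha_tz)$. By \eqref{eq:norm}, $\alpha_tz\le1$. Now use $\log(1+x)\le x-x^2/4$ on $(-1,1]$.
\end{proof}

The next lemma shows that the Bregman terms cover a missing round, whatever its gradient turns out to be.

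\begin{lemma}\label{lem:open}
Let $y_j\ge0$ be numbers for which $\phi'_{t,j}(y_j)$ is finite. Then for all $p\in\mathcal P$,
\[
\rho_t(p)\le32\sum_{j=0}^{J_t}\Big(\phi'_{t,j}(y_j)B_{t,j}(p)+2^{-j}\phi_{t,j}(y_j)\Big)+\frac{c_t}{(t+1)^2}.
\]
\end{lemma}
\begin{proof}
Write $M=M_t(p)$, $\Delta=m-w_t$ and $B_j=B_{t,j}(p)$. Two applications of the concavity of $F_j$ give
\begin{equation}\label{eq:breg}
B_j\ge F_j(M)-F_j(M-\Delta\Delta^\top)\ge\Delta^\top\nabla F_j(M)\Delta .
\end{equation}
Here $\nabla F_0(M)=I$, and $\nabla F_j(M)=I+(\sigma_j/d)(M+\sigma_jI)^{-2}$ for $j\ge1$.

Put $\sigma_0=\infty$. Let $\Delta^{(j)}$ and $g^{(j)}$ be the projections of $\Delta$ and $g_t$ on the eigenspaces of $M$ with eigenvalues in $(\sigma_{j+1},\sigma_j]$. For $j\ge1$, the eigenvalues of $\nabla F_j(M)$ on this subspace are at least $1/(4d\sigma_j)=4^{j-2}$. Hence \eqref{eq:breg} yields, for every $j\ge0$,
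\[
\|\Delta^{(j)}\|^2\le16\cdot4^{-j}B_j .
\]
The expression $\rho_t(p)=-\ip{g_t}\Delta-\frac{\alpha_t}4g_t^\top Mg_t$ splits over these subspaces. Since $\sigma_{j+1}=4^{-j}/d$, the part with index $j\le J_t$ is at most
\begin{align*}
\|g^{(j)}\|\|\Delta^{(j)}\|-\frac{\alpha_t\sigma_{j+1}}4\|g^{(j)}\|^2
&\le\min\{c_t\|\Delta^{(j)}\|,\ 4^jb_t\|\Delta^{(j)}\|^2\}\\
&\le16\min\{2^{-j}c_t\sqrt{B_j},\ b_tB_j\}\\
&\le32\cdot2^{-j}\phi_{t,j}(2^jB_j),
\end{align*}
where the last step is \eqref{eq:phi}. By concavity and monotonicity, $\phi_{t,j}(2^jB_j)\le\phi_{t,j}(y_j)+2^jB_j\phi_{t,j}'(y_j)$.

It remains to consider the projection $\Delta'$ of $\Delta$ on the eigenspaces with eigenvalues at most $\sigma_{J_t+1}$. Since $\Delta\Delta^\top\preceq M$,
\[
\|\Delta'\|^4=\ip{\Delta'}{\Delta}^2\le\Delta'^\top M\Delta'\le4^{-J_t}\|\Delta'\|^2 .
\]
This part therefore contributes at most $c_t2^{-J_t}\le c_t/(t+1)^2$.
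\end{proof}

The following two lemmas bound the total capacity. Call probability measures $\nu_0,\dots,\nu_j$ \emph{ordered} if $\max\operatorname{supp}\nu_i\le\min\operatorname{supp}\nu_{i+1}$ for all $i<j$. Define
\[
U_j(\tau)=\max\sum_{i=0}^j\sum_{t=1}^T\phi_{t,i}(\nu_i(I_t)),
\]
where the maximum is over ordered probability measures on $\{1,\dots,\tau\}$, and set $U_{-1}=0$. Note that $U_j$ is nondecreasing in $\tau$. Let $W_j(\tau)$ be the value of $W_j$ after round $\tau$.

\begin{lemma}\label{lem:W}
For all $j$ and $\tau$, $W_j(\tau)\le6U_j(\tau)$.
\end{lemma}
\begin{proof}
We use induction on $j$, the case $j=-1$ being trivial. Interpolate the updates continuously, so that for level $j$ each round consists of two phases.

In the \emph{passive} phase, $W_{j-1}$ rises to its new value. During this phase $a_j$ does not increase, and $W_j$ rises only while $a_j=0$.

In the \emph{active} phase, the clock advances by $y^*$ (by $0$ if the level is not processed). Both $W_j$ and $a_j$ then grow at rate $\Gamma'$ per unit of clock. By the minimality of $y^*$, this rate is at least the current value of $a_j$.

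Let $s^*$ be a moment, up to the end of round $\tau$, at which $Z=W_j+a_j$ is largest. It suffices to bound $Z(s^*)$. Let $s\le s^*$ be the latest moment at which either $a_j=0$ or the clock is exactly one unit behind its value at $s^*$. Such a moment exists because $a_j=0$ initially. Between $s$ and $s^*$ the clock advances by at most one, and $W_j$ has no passive growth. Let $Q$ be the increase of $W_j$ over this stretch. With $W_{j-1}[s]$ denoting the value at moment $s$, we have
\begin{equation}\label{eq:Z}
Z(s^*)=W_{j-1}[s]+a_j(s)+Q+a_j(s^*).
\end{equation}

If $a_j(s)=0$, then $a_j(s^*)\le Q$. Otherwise the clock has advanced by exactly one. The integral of $a_j$ against the clock is at most $Q$, so $a_j\le Q$ at some moment of the stretch, and hence $a_j(s^*)\le2Q$. Moreover, $Z(s)\le Z(s^*)$ gives $a_j(s)\le Q+a_j(s^*)\le3Q$. In both cases \eqref{eq:Z} implies
\[
Z(s^*)\le W_{j-1}[s]+6Q .
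\]

Let $\tau'$ be the round containing $s$, and let $\nu$ assign to each round the clock advance made in it during the stretch. Then $\nu$ is supported on $[\tau',\tau]$ and has mass at most one. Over the stretch, $y_{t,j}$ grows by $\nu(I_t)$. A concave function vanishing at $0$ is subadditive, so
\[
Q\le\sum_t\phi_{t,j}(\nu(I_t)).
\]
Add mass at $\tau$ to make $\nu$ a probability measure, and append it to an optimal family for $U_{j-1}(\tau')$. This shows that $U_{j-1}(\tau')+Q\le U_j(\tau)$. Finally, $W_{j-1}[s]\le W_{j-1}(\tau')\le6U_{j-1}(\tau')$ by induction.
\end{proof}

\begin{lemma}\label{lem:U}
For all $j$, $U_j(T)\le14V$.
\end{lemma}
\begin{proof}
Given ordered $\nu_0,\dots,\nu_j$, let $\mu=\sum_i2^{-i-1}\nu_i$. Rescaling $\mu$ to total mass one cannot decrease any $h_t(\mu)$, so $\sum_th_t(\mu)\le V$. We show that $\sum_i\phi_{t,i}(\nu_i(I_t))\le14h_t(\mu)$ for each $t$.

Let $k$ be the least index with $\nu_k(I_t)>0$; if there is none, the claim is trivial. By the ordering, the earlier measures are supported before $t$. Hence $\mu([t,T])\le2^{-k}$, and for every $i$,
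\begin{equation}\label{eq:hi}
h_t(\mu)\ge\min\big\{2^{-(i+1)/2}c_t\sqrt{\nu_i(I_t)},\ 2^{k-i-1}b_t\nu_i(I_t)\big\}.
\end{equation}
For $i\in\{k,k+1\}$, the right side is at least $\phi_{t,i}(\nu_i(I_t))/4$. If no later measure charges $I_t$, the sum is therefore at most $8h_t(\mu)$.

Otherwise the ordering forces $\nu_{k+1}(I_t)=1$. Then \eqref{eq:hi} and $b_t\ge c_t$ give $h_t(\mu)\ge2^{-k/2}c_t/4$, and the sum is at most
\[
\sum_{i\ge k}2^{-i/2}c_t\le3.5\cdot2^{-k/2}c_t\le14h_t(\mu).\qedhere
\]
\end{proof}

\begin{thm}\label{thm:upper}
In the setting of Section~\ref{sec:setting}, including \eqref{eq:norm}, Algorithm~\ref{alg} satisfies
\[
\Reg\le CV
\]
for a universal constant $C$; one may take $C=11000$. This holds for every horizon and every sequence of losses, regularizers, parameters and delays, even if chosen adaptively. Here $V$ is evaluated on the realized profile.
\end{thm}
\begin{proof}
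Let $H_\tau^+=H_\tau+32\sum_j\kappa_{\tau,j}B_{\tau,j}$, with the coefficients of round $\tau$. By \eqref{eq:capacity}, every $Y_j$ has a nonnegative net coefficient in $H_\tau^+$, so $H_\tau^+$ is concave. For $p\in\mathcal P$ and $0<s\le1$, it follows that
\[
H_\tau^+(p)-H_\tau^+(p_\tau)\le\frac{H_\tau^+(p_\tau+s(p-p_\tau))-H_\tau^+(p_\tau)}s\le O(s).
\]
The second inequality holds because $p_\tau$ maximizes $H_\tau$ and each $B_{\tau,j}$ vanishes to second order there. Letting $s\to0$ gives
\[
\max_{\mathcal P}H_\tau^+=H_\tau(p_\tau)=:\Phi_\tau .
\]
Set $H_0^+=0$ and $\Phi_0=0$.

We now compare $H_{\tau+1}$ with $H_\tau^+$. Apart from the new regularizer, they differ in three ways.

First, the capacities change. Write $W=\max_jW_j$ and $Y_{-1}=0$. Summation by parts gives
\[
\sum_ja_jY_j=\sum_j(W-W_{j-1})(Y_j-Y_{j-1}).
\]
No $W_j$ ever decreases, so by \eqref{eq:order} this sum grows by at most $2(W(\tau+1)-W(\tau))$ at every $p$.

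Second, the coefficients $\kappa_{t,j}$ of rounds that remain open can only decrease. Since $B_{t,j}\ge0$, this does not raise the objective.

Third, the Bregman terms of each round with $e_t=\tau$ are replaced by $\rho_t$. By Lemma~\ref{lem:open}, this adds at most
\[
\chi_t=32\sum_j2^{-j}\phi_{t,j}(\bar y_{t,j})+\frac{c_t}{(t+1)^2},
\]
where $\bar y_{t,j}$ is the final value of $y_{t,j}$.

Evaluating at $p_{\tau+1}$, we obtain for $0\le\tau<T$
\[
\Phi_{\tau+1}+r_{\tau+1}(w_{\tau+1})\le\Phi_\tau+64\big(W(\tau+1)-W(\tau)\big)+\sum_{t:\,e_t=\tau}\chi_t .
\]
At the end of the game, Lemma~\ref{lem:open} and $a_jY_j\ge0$ give, for every $u\in K$,
\[
\sum_{t=1}^T\big(\rho_t(u,uu^\top)-r_t(u)\big)\le\Phi_T+\sum_{t:\,e_t=T}\chi_t .
\]
Adding these inequalities and applying Lemma~\ref{lem:exp} yields
\[
\Reg\le64W(T)+\sum_t\chi_t .
\]
For each $j$, the sum $\sum_t\phi_{t,j}(\bar y_{t,j})$ equals the total active growth of $W_j$, so it is at most $W(T)$. Together with $c_t\le V$, this gives $\sum_t\chi_t\le64W(T)+V$. Lemmas~\ref{lem:W} and~\ref{lem:U} give $W(T)\le84V$. Thus $\Reg\le(128\cdot84+1)V$.
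\end{proof}

\begin{cor}\label{cor:uniform}
If $G_t=G$ and $\alpha_t=\alpha>0$ with $\alpha GD\le1$, and at most $\omega$ rounds are open at any time, then
\[
\Reg\le CV=O\left(\frac{\omega d}\alpha\log\Big(1+\frac{\alpha GD}d\sqrt{T/\omega}\Big)\right).
\]
\end{cor}
\begin{proof}
Write $c=GD$, $b=d/\alpha$ and $v_t=\mu([t,T])$, and let $0<\epsilon\le1$. The rounds with $v_t\ge\epsilon$ contribute to \eqref{eq:V} at most
\[
b\,\omega\sum_\tau\frac{v_\tau-v_{\tau+1}}{\max\{v_\tau,\epsilon\}}\le b\,\omega\Big(1+\log\frac1\epsilon\Big).
\]
Over the remaining rounds $\sum_t\mu(I_t)\le\omega\epsilon$, so they contribute at most $c\sqrt{T\omega\epsilon}$ by Cauchy--Schwarz. Let $x=(c/b)\sqrt{T/\omega}$. If $x\ge1$, take $\epsilon=x^{-2}$. If $x<1$, use $V\le c\sqrt{T\omega}=b\omega x$.
\end{proof}

Taking $\omega=1$ and replacing $\alpha$ by $\min\{\alpha,1/(GD)\}$ recovers Theorem~1 of \citet{uziel}. For their ensemble we obtain a bound in which turbulent days enter additively.

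\begin{cor}\label{cor:cape}
Consider the losses \eqref{eq:cape} without delays. Suppose that the price relatives of day $t$ are positive and within a factor $1+\varepsilon_t$ of each other, where $\varepsilon_t>0$ is announced beforehand. Then, for any regularizers as in Section~\ref{sec:setting},
\[
\Reg=O\Bigg(d\log\Big(1+\frac{\sqrt T}d\Big)+\Big(d\sum_{t:\,\varepsilon_t>1/\sqrt d}\varepsilon_t^2\Big)^{1/2}\Bigg).
\]
\end{cor}
\begin{proof}
The entries of $\nabla f_t$ differ by at most $\varepsilon_t$, so its component along the simplex has norm at most $\varepsilon_t\sqrt{d+1}/2$. Since $D=\sqrt2$, we may use $c_t=\varepsilon_t\sqrt d$ and $\alpha_t=\min\{1,1/c_t\}$. The days with $c_t\le1$ are bounded as in Corollary~\ref{cor:uniform}. On the other days, $\sum_tc_t\sqrt{\mu(\{t\})}\le(\sum_tc_t^2)^{1/2}$.
\end{proof}

Besides $\lambda R$, the regularizer here may be the actual commission at rate $\gamma<1$, namely $r_t(w)=-\log(1-\frac\gamma2\|P_t^+w-\hat b_{t-1}\|_1)$. As in CAPE, the comparator is evaluated from the player's holdings $\hat b_{t-1}$. The corollary makes no claim about a comparator that carries its own holdings.

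\subsection{A Matching Lower Bound}

The adversary reveals a random comparator gradually, at the pace given by $\mu$. Each round rewards motion in the direction that is revealed while that round is open.

\begin{thm}\label{thm:lower}
Let $K$ be a Euclidean ball of diameter $D$ in $\mathbb R^d$, let $r_t=0$, and fix any profile satisfying \eqref{eq:norm}. For every algorithm, possibly randomized, there is a fixed sequence of quadratic losses with this profile on which
\[
\E[\Reg]\ge V/700 .
\]
This holds even if the algorithm knows the profile in advance and receives the whole function $f_t$ at time $e_t$.
\end{thm}
\begin{proof}
Let $K$ be centered at $0$ with radius $1/2$, and let $\Pi$ be the projection onto $K$. Let $\mu$ attain \eqref{eq:V}, and put $\delta_t=\mu(I_t)$, $v_t=\mu([t,T])$ and $\beta=1/32$. Draw independent vectors $\xi_\tau\sim N(0,\beta^2\mu(\{\tau\})I/d)$, and define
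\[
m_t=\sum_{\tau<t}\xi_\tau,\qquad\Delta_t=\sum_{\tau\in I_t}\xi_\tau,\qquad X=m_{T+1},\qquad u=\Pi(X).
\]
If $\delta_t=0$ or $\|m_t\|>1/4$, set $f_t=0$. Otherwise let $\theta_t=\Delta_t/\|\Delta_t\|$ and
\[
f_t(w)=z+\alpha_tz^2,\qquad z=x_t\ip{\theta_t}{m_t-w},\qquad x_t=\tfrac14\min\{c_t,\ b_t\sqrt{\delta_t}/v_t\}.
\]
On $K$ we have $\alpha_t|z|\le3/16$, so $(1+2\alpha_tz)^2\le2$. It follows that $\|\nabla f_t\|\le c_t$ and $\nabla^2f_t\succeq\alpha_t\nabla f_t\nabla f_t^\top$. The losses therefore have the required profile.

\emph{The player.} All feedback available before round $t$ is determined by $\xi_1,\dots,\xi_{t-1}$. The vector $\theta_t$ is symmetric and independent of these. Hence $\E f_t(w_t)\ge0$.

\emph{The comparator.} Fix $t$ with $\delta_t>0$, condition on a value of $m_t$ with $\|m_t\|\le1/4$, and drop the index $t$. Write $X=m+\Delta+Z$, where $Z=\sum_{\tau>e_t}\xi_\tau$. By the symmetry of $\Delta$,
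\[
\E\ip\theta{u-m}=\tfrac12\E\ip\theta{\Pi(m+Z+\Delta)-\Pi(m+Z-\Delta)}.
\]
The inner product on the right is nonnegative because $\Pi$ is a monotone map. It equals $2\|\Delta\|$ when $\|\Delta\|,\|Z\|\le1/8$.

We have $\E\|\Delta\|^2=\beta^2\delta$ and $\E\|\Delta\|^4\le3\beta^4\delta^2$, so H\"older's inequality gives $\E\|\Delta\|\ge\beta\sqrt{\delta/3}$. Also
\[
\E\big[\|\Delta\|\,\mathbf 1\{\|\Delta\|>1/8\}\big]\le8\beta^2\delta\le\beta\sqrt\delta/4,\qquad
\Pr(\|Z\|\le1/8)\ge15/16 .
\]
Since $Z$ and $\Delta$ are independent,
\begin{equation}\label{eq:linear}
\E\ip\theta{u-m}\ge\tfrac{15}{16}\big(\tfrac1{\sqrt3}-\tfrac14\big)\beta\sqrt\delta\ge\beta\sqrt\delta/4 .
\end{equation}

For the quadratic term write $u=qX$, where $0<q\le1$ and $1-q\le2\|X-m\|$. Then $u-m=q(X-m)-(1-q)m$, so
\[
\ip\theta{u-m}^2\le2\ip\theta{X-m}^2+8\|X-m\|^2\ip\theta m^2 .
\]
We have $\E\ip\theta{X-m}^2\le\beta^2(\delta+v/d)$. By orthogonal invariance, $\theta$ is uniform on the sphere and independent of $\|X-m\|$. The last term thus has mean at most $\beta^2v/(2d)$, and
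\begin{equation}\label{eq:quad}
\E\ip\theta{u-m}^2\le3\beta^2(\delta+v/d).
\end{equation}

The choice of $x$ and \eqref{eq:norm} give $\alpha x(\delta+v/d)\le\sqrt\delta/2$, and $x\sqrt\delta=h_t(\mu)/4$. By \eqref{eq:linear} and \eqref{eq:quad},
\[
-\E[f_t(u)\mid m_t]\ge x\beta\sqrt\delta\Big(\frac14-\frac{3\beta}2\Big)\ge\frac{h_t(\mu)}{640}.
\]
By Markov's inequality, $\Pr(\|m_t\|\le1/4)\ge63/64$. Summing over $t$ shows that the expected regret is at least $V/700$. Some realization of the $\xi_\tau$ attains this average, and it fixes the sequence of losses.
\end{proof}

\section{Worked Examples}\label{sec:examples}

We report no experiments. Instead we evaluate $V$ on two profiles, taking $G=D=\alpha=1$ for a single day.

\paragraph{One reporting outage.} Let $d=A=\lceil T^{1/4}\rceil$. The first $A$ rounds all report at time $A$, and every later round reports one day late. The first $A$ terms of \eqref{eq:V} total at most $A$. The proof of Corollary~\ref{cor:uniform} applies to the others with $\omega=2$. Hence $V=O(T^{1/4}\log T)$, whereas \eqref{eq:qiu} and $\omega d\log T$ are both $\Omega(\sqrt T)$ for the full profile. In this example, skipping the outage would also close the gap.

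\paragraph{A trading calendar and its reverse.} Let $d=1$, and suppose that the allocation is held fixed over consecutive periods of lengths $n_1,\dots,n_N$, with $T=\sum_in_i$. A sum of $n$ losses that are $1$-exp-concave is $(1/n)$-exp-concave. So this is an undelayed game with $G_i=n_i$ and $\alpha_i=1/n_i$, and
\[
V=\max_\mu\sum_in_i\min\{\sqrt{\mu_i},\ \mu_i/v_i\},\qquad v_i=\sum_{l\ge i}\mu_l .
\]
The daily game in which feedback arrives at the end of each period has the same $V$. Indeed, moving mass to the end of its period cannot decrease any $h_t$.

For $k=1,\dots,L$, let group $k$ consist of $N_k=2^{2^k}$ periods of length $2^{L-k}$. Then $\log T=\Theta(2^L)$.

First arrange the groups in the order $1,\dots,L$. With $v_i=1/i$, period $i$ contributes at least $n_i/(i+1)$. At most $2\sqrt{N_k}$ periods precede group $k$, so the group contributes $\Omega(2^{L-k}\log N_k)=\Omega(2^L)$. Therefore
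\[
V=\Omega(\log T\,\log\log T).
\]

Now reverse the order, and fix any $\mu$. By Cauchy--Schwarz, the periods of group $k$ with $v_i<1/N_k$ contribute at most $2^{L-k}$. If any other periods remain, let $i^*$ be the last of them, and let it lie in group $k^*$. Every period up to $i^*$ has length at most $2^{L-k^*}$, and
\[
\sum_{i\le i^*}\mu_i/v_i\le1+\log(1/v_{i^*})\le1+2^{k^*}.
\]
Altogether
\[
V\le3\cdot2^L=O(\log T).
\]

On the reversed calendar REPEL thus has logarithmic regret. The theorem of Uziel and El-Yaniv applied to the periods gives $O(\log^2T)$, as do \eqref{eq:qiu} and $\omega d\log T$ applied to the days. Moreover, any bound that depends only on the multiset of period lengths must cover both orders. By Theorem~\ref{thm:lower}, it is too large on the reversed calendar by a factor $\Omega(\log\log T)$.

\section{Concluding Remarks}

We replaced the uniform logarithmic bound for composite exp-concave losses by the quantity $V$, which accounts for the gradient bound, curvature and delay of each round. Under $\alpha_tG_tD\le1$, a single algorithm attains $O(V)$ without knowing the delays. On the unregularized ball, no algorithm can improve on this by more than a constant factor for any profile.

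Our constants are large, and the convex program solved in each round is heavier than a Newton step. It would be useful to attain $V$ with rank-one updates. We also leave open the exact rate when $\alpha_tG_tD\gg1$, and the rates for particular domains or regularizers, which may be smaller than $V$.

\end{document}
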